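# Optimization on mutual neighbor graphs: infinite-dimensional values and their dependence on the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Join two points of an i.i.d. sample with a continuous density in $\mathbb R^d$ when each is among the $k$ nearest neighbors of the other. For fixed $k$, we study the expected independence number, maximum cut and spin glass free energy per point as first the sample size and then the dimension tend to infinity. For Euclidean distance, each converges to its value in the random link model, in which all interpoint distances are independent. This holds for every finite spin system satisfying a standard positive-definiteness condition, with no high-temperature assumption. For arbitrary norms the random link value is an asymptotic lower bound. It is the limit for all these problems and all $k$ if and only if the negative part of the characteristic function of the unit ball tends uniformly to zero. Among the $\ell_p$ norms this happens exactly when $1\le p\le2$.

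NEAREST NEIGHBORS; GEOMETRIC PROBABILITY; RANDOM LINK APPROXIMATION; SPIN GLASSES

## 1. Introduction and motivation

Many questions about near neighbors concern a whole sample at once. One may ask for the largest subsample containing no pair of mutual neighbors, or for the division into two groups that separates the most such pairs. The latter gives the extreme value, over all labelings, of a neighbor-based two-sample statistic. If spins are placed on the points and neighbors interact with random signs, one obtains a short-range spin glass.

Local neighbor statistics become simple in high dimensions. Let $R_{ij}$ be the rank of $X_j$ in order of Euclidean distance from $X_i$. Schilling (1986) proved that

$$\lim_{d\to\infty}\lim_{n\to\infty}nP(R_{12}=r,\ R_{21}=s)=\binom{r+s-2}{r-1}2^{1-r-s},$$

and obtained a similar limit for shared neighbors. These are the values one would get if all interpoint distances were independent. Does the same substitution give the infinite-dimensional values of global quantities?

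The local structure of the graph cannot settle this. On sparse random graphs of large mean degree, local rules find independent sets of only half the optimal size (Rahman and Virág (2017)). In the other direction, geometry might permit better solutions than a random graph does.

We show that the substitution is correct for Euclidean distance, for a class of problems that includes the three above. We also determine exactly which norms have this property. The main step shows that in high dimensions the sample can be replaced by one whose points coincide in large groups, with negligible effect on the free energy. This step needs no decay of correlations and no description of the optimal configurations.

Section 2 gives the notation and the main theorem. Section 3 studies how neighbors are shared and carries out the replacement. The infinite-dimensional values are obtained in Section 4. Section 5 discusses related work, the $\ell_p$ norms and some explicit values.

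## 2. Mutual neighbor graphs

For each $d$ choose a norm on $\mathbb R^d$, scaled so that its unit ball has volume 1. Let $\chi$ be the characteristic function of the uniform distribution on this ball, and put

$$\eta_d=-\inf_\xi\chi(\xi)\ge0 .$$

Let $X_1,\dots,X_n$ be independent and uniform on the cubical torus of volume $n$, and write $v_{ij}=\|X_i-X_j\|^d$. In the *random link model* the $v_{ij}$, $i<j$, are instead independent and uniform on $[0,n]$. In either model define the ranks $R_{ij}$ from the $v_{ij}$. The *mutual graph* joins $i$ and $j$ if $\max(R_{ij},R_{ji})\le k$. The *distance graph* joins them if $v_{ij}\le\Lambda$.

A *spin system* consists of a finite set $S$, a real function $h$ on $S$, and symmetric real functions $U_J$ on $S^2$, where $J$ is a random label with finitely many values. Give the edges of a graph $G$ independent labels, and define the free energy

$$\Phi(G)=\log\sum_{\sigma\in S^n}\exp\Big\{\sum_i h(\sigma_i)+\sum_{ij\in G}U_{J_{ij}}(\sigma_i,\sigma_j)\Big\}.\tag{2.1}$$

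Call the system *admissible* if $e^{U_J}=c_J(1-K_J)$, with constants $c_J>0$ and functions $|K_J|<1$, and if for every $r\ge1$ the kernel

$$K^{(r)}(s,s')=E\prod_{b=1}^rK_J(s_b,s_b'),\qquad s,s'\in S^r,$$

is positive semidefinite. Conditions of this kind are standard in proving that limits exist on sparse random graphs (Franz and Leone (2003), Gamarnik (2014)).

TABLE 1. Systems admissible for every $\beta>0$

| Problem | $S$ | $h(s)$ | $U_J(s,s')$ | $K_J(s,s')$ |
|---|---|---|---|---|
| Independent set | $\{0,1\}$ | $\beta s$ | $-2\beta ss'$ | $(1-e^{-2\beta})ss'$ |
| Maximum $q$-cut | $\{1,\dots,q\}$ | $0$ | $\beta1(s\ne s')$ | $(1-e^{-\beta})1(s=s')$ |
| Spin glass, fair signs $J$ | $\{-1,1\}$ | $\beta h_0s$ | $\beta Jss'$ | $-Jss'\tanh\beta$ |

In each row, $\Phi/\beta$ is within $n\beta^{-1}\log|S|$ of the corresponding optimum. Thus Proposition 2.1 and parts (i) and (ii) of Theorem 2.1 below also hold for the independence number, the maximum $q$-cut and the spin glass ground state.

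**Proposition 2.1.** *For either graph and any spin system, $F_d=\lim_n n^{-1}E\Phi$ exists. For the mutual graph, an i.i.d. sample from any continuous density $f$ on $\mathbb R^d$ gives the same limit.*

*Proof.* We use local Poisson approximation, as in Penrose and Yukich (2003). Rescale a sample from $f$ by $n^{1/d}$. Overlay a uniformly translated grid of cubes of side $b$, and delete the edges between cubes. Divide the free energy of each cube equally among its points.

Seen from a point originally at $x$, the sample converges in total variation on bounded sets to a Poisson process of intensity $f(x)$. The point's share, and its number of deleted edges, are determined within an almost surely finite radius. They are bounded for the mutual graph, and uniformly integrable for the distance graph on the torus. Let $y(b)$ and $z(b)$ be their means at intensity 1, so that $z(b)\to0$ as $b\to\infty$.

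On the torus, every limit point of $n^{-1}E\Phi$ is within $Cz(b)$ of $y(b)$. Hence $F_d$ exists and $y(b)\to F_d$. For a density $f$, every limit point is within $C\int f\,z(bf^{1/d})$ of $\int f\,y(bf^{1/d})$. Apply dominated convergence. ∎

**Theorem 2.1.** *Consider the mutual graph with fixed $k$, or the distance graph with fixed $\Lambda$. For every admissible system the random link limit $F_\infty=\lim_n n^{-1}E\Phi$ exists, and:*

(i) *for every sequence of norms, $\liminf_{d}F_d\ge F_\infty$;*

(ii) *if $\eta_d\to0$, then $F_d\to F_\infty$.*

*Conversely:*

(iii) *if $\eta_d\not\to0$, then for all sufficiently large $k$ or $\Lambda$ the maximum cut satisfies $\limsup_d F_d>F_\infty$. So does the second system of Table 1, with $q=2$ and $\beta$ sufficiently large.*

Theorem 5.1 will show that $\eta_d\to0$ for Euclidean distance.

2.1. *Networks.* The two graphs can be treated together. Fix $\Lambda>0$, an integer $L\ge1$ and $k\le\infty$, and put $\lambda=\Lambda/L$.

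A *network* is a finite loopless multigraph whose edges, called *links*, carry a mark in $\{1,\dots,L\}$ and a label $J$. It may also have *stubs*, which are marked ends attached to a single vertex. An end with mark $\ell$ at vertex $i$ is *active* if $i$ has at most $k$ ends with marks at most $\ell$. A link is *kept* if both its ends are active.

For a network $G$, define $\Phi(G)$ using the kept links. Write $w_G(\sigma)$ for the summand in (2.1). Angle brackets denote averaging over independent configurations $\sigma,\sigma^1,\sigma^2,\dots$ drawn with probabilities proportional to $w_G$. Constants $C$ depend only on the spin system, $k$, $\Lambda$ and $L$. Two properties will be used repeatedly.

(P1) Adding a link or stub changes each $\log w_G(\sigma)$ by at most $C$. Indeed, a new end deactivates at most $k$ others, and none if $k=\infty$.

(P2) Suppose two additions to $G$ are attached at disjoint sets of vertices, with no link of $G$ between these sets. Then the factors by which they change $w_G(\sigma)$ multiply. If the supposition fails, we say the additions *interfere*.

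The *hard network* has a link with mark $\lceil v_{ij}/\lambda\rceil$ whenever $v_{ij}\le\Lambda$. For $k=\infty$ it gives the distance graph. For finite $k$ its kept links belong to the mutual graph. A mutual edge is missed only if, at one of its ends, the $k$th smallest $v_{ij}$ exceeds $\Lambda$ or is within $\lambda$ of the next. In either model, the expected number of missed edges per vertex is asymptotically at most

$$k\{P(\mathrm{Poisson}(\Lambda)<k)+\lambda\}.$$

This can be made arbitrarily small, uniformly in $d$. It therefore suffices to prove the existence of $F_\infty$, (i) and (ii) for hard networks.

For a symmetric nonnegative matrix $A$ with zero diagonal, let $\mathcal N(A)$ be the network with independent Poisson$(\lambda A_{ij})$ numbers of links of each mark between $i$ and $j$. Put

$$\phi_n=n^{-1}E\Phi(\mathcal N(A))\quad\text{when }A_{ij}=1/n\text{ for }1\le i\ne j\le n.$$

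This network can be coupled with the hard random link network so that the expected number of differing links is bounded.

## 3. Neighbor-sharing

Let $\kappa$ be the uniform density on the centered ball of volume $V\ge\max(1,\Lambda)$, and let $\Sigma$ be its covariance matrix. We always take $n$ large enough for this ball to embed in the torus. Write $\kappa_{ij}=\kappa(X_i-X_j)$ for $i\ne j$, and $\kappa_{ii}=0$. The *soft network* is $\mathcal N((\kappa_{ij}))$.

A quantity is called *negligible* if

$$\lim_{V\to\infty}\limsup_{d\to\infty}\limsup_{n\to\infty}|\,\cdot\,|=0 .$$

**Lemma 3.1.** *The following hold for every choice of norms.*

(a) *$|\chi(t\xi)-\chi(\xi)|\le2|\log t|$ for $t>0$.*

(b) *$\hat\kappa(\xi)^2\,\xi^{\mathsf T}\Sigma\xi\le4$, and*

$$(2\pi)^{-d}\operatorname{vol}\{\xi:\xi^{\mathsf T}\Sigma\xi\le\sqrt d\}\le(ed^{-1/4})^d.$$

(c) *If $I=V\kappa$ and $V$ is fixed, then $\int I\,(I*I+I*I*I)\to0$ as $d\to\infty$.*

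*Proof.* Every one-dimensional marginal of a symmetric convex body is symmetric and log-concave. It is therefore a mixture of uniform laws on symmetric intervals. Since the derivative of $(\sin t)/t$ with respect to $\log t$ is bounded by 2, (a) follows.

Such a marginal density $p$, with variance $a^2$, has $p(0)\le1/a$ (Hensley (1980)). Integration by parts gives $|\int p(x)\cos x\,dx|\le2p(0)$, which proves the first part of (b). The normal law maximizes entropy for given covariance, so $\det(2\pi e\Sigma)\ge V^2\ge1$. The Euclidean ball of radius 1 has volume at most $(2\pi e/d)^{d/2}$. The second part follows.

The sharp Young inequality (Beckner (1975)) states in particular that $\|g*g\|_2^2\le(16/27)^{d/2}\|g\|_{4/3}^4$. Hence $\int I\,(I*I*I)=\|I*I\|_2^2\to0$. The other term in (c) is at most $V^{1/2}\|I*I\|_2$. ∎

The next lemma replaces bounded weights on the sample by a bounded function on the torus. The weights may depend on the sample.

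**Lemma 3.2.** *Let $X_1,\dots,X_m$ be independent and uniform on the torus, with $m\le2n$. There is a random variable $W$, with $EW\le CnV^{-1/2}$, having the following property. For each $q\in[-1,1]^m$ there is a function $|\psi|\le2$ such that $Q=\sum_jq_j\kappa(\cdot-X_j)$ satisfies*

$$\|Q-\kappa*\psi\|_1\le W,\qquad\Big|\sum_{i,j}\kappa_{ij}q_iq_j-\int\psi\,(\kappa*\psi)\Big|\le W .$$

*Proof.* Let $B$ be a set of indices and $\mathcal G$ a class of functions independent of $(X_i)_{i\in B}$. Symmetrization and contraction (Ledoux and Talagrand (1991), Chapter 4) give

$$E\sup_{g\in\mathcal G}\Big\{\sum_{i\in B}|g(X_i)|-2\|g\|_1\Big\}\le2E\sup_{g\in\mathcal G}\sum_{i\in B}\epsilon_ig(X_i),\tag{3.1}$$

where the $\epsilon_i$ are independent fair signs. By computing a second moment, we also have for each $x$

$$E\Big|\sum_{i\in B}\epsilon_i\kappa(x-X_i)\Big|\le(2/V)^{1/2}.\tag{3.2}$$

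First take all the indices and $\mathcal G=\{\kappa*g:|g|\le1\}$. Call the supremum on the left of (3.1) $W_0$. By (3.2), $EW_0\le CnV^{-1/2}$. By duality, the $L^1$ distance from $Q$ to the compact convex set $\{\kappa*\psi:|\psi|\le2\}$ is

$$\sup_{|g|\le1}\Big\{\int Qg-2\|\kappa*g\|_1\Big\}\le W_0 .$$

Choose $\psi$ attaining this distance.

Next let $B$ be a uniformly random subset of the indices, and put $Q_B=2\sum_{j\notin B}q_j\kappa(\cdot-X_j)$. Let $W_B$ be the supremum on the left of (3.1) for the class of all functions $Q_B-\kappa*\psi$, as both $q$ and $\psi$ vary. Again (3.2) gives $EW_B\le CnV^{-1/2}$. Moreover

$$E_B\|Q_B-Q\|_1\le W_1:=\int\Big(\sum_j\kappa(x-X_j)^2\Big)^{1/2}dx,$$

and $EW_1\le CnV^{-1/2}$. Now

$$\sum_{i,j}\kappa_{ij}q_iq_j-\int Q\psi=2E_B\sum_{i\in B}q_i\,(Q_B-\kappa*\psi)(X_i),$$

which is at most $4W_0+4W_1+2E_BW_B$ in absolute value. Finally, $\int Q\psi$ is within $2W_0$ of $\int\psi\,(\kappa*\psi)$. ∎

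3.1. *Softening the links.* The first replacement makes the links independent, given the positions.

**Proposition 3.1.** *For any spin system and any norms, the values of $n^{-1}E\Phi$ for the hard and soft networks differ negligibly.*

*Proof.* Retain each hard link with probability $\tau$, and add soft links at $1-\tau$ times their usual rate. Put

$$e_\ell(u)=1\{(\ell-1)\lambda<\|u\|^d\le\ell\lambda\}-\lambda\kappa(u).$$

The indicator is a difference of indicators of balls. Lemma 3.1(a) therefore gives $\|\hat e_\ell\|_\infty=O(1/d)$ for fixed $V$. Also $\|e_\ell\|_1\le2\lambda$ and $|e_\ell|\le2I$.

Delete all links between vertices 1 and 2, and let $\Delta_\ell$ be the change in $\Phi$ when one such link with mark $\ell$ is inserted. Then

$$\frac{d}{d\tau}\frac{E\Phi}{n}=\frac{n-1}{2}\sum_\ell E[e_\ell(X_1-X_2)\Delta_\ell]+O(1/V).\tag{3.3}$$

The error accounts, by (P1), for pairs that already have another link.

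Let $H$ be the network on the vertices $3,\dots,n$, together with their positions. For $i=1,2$, let $f_i(s,\sigma)$ be the factor by which $w_H(\sigma)$ changes when vertex $i$ alone is added with spin $s$. Let $f_i^+$ be the same factor when $i$ also has a stub with mark $\ell$, and let $a_i$ indicate that this stub is active. Unless the two vertices interfere, $\Delta_\ell=\log Z^+-\log Z$, where

$$Z^+=\Big\langle\sum_{s,s'}f_1^+(s,\sigma)f_2^+(s',\sigma)\{1+a_1a_2(e^{U_J(s,s')}-1)\}\Big\rangle_H,$$

$$Z=\Big\langle\sum_{s,s'}f_1(s,\sigma)f_2(s',\sigma)\Big\rangle_H .$$

Restrict both vertices to have at most $D$ links to $H$. This changes (3.3) by at most $C/D$, and confines $Z$ and $Z^+$ to a compact subinterval of $(0,\infty)$. Given $X_1-X_2=u$, interference has probability at most $(I*I+I*I*I)(u)$. Its contribution vanishes as $d\to\infty$, by Lemma 3.1(c).

On the compact interval, approximate the logarithm within $1/D$ by a polynomial. Write the powers of $Z$ and $Z^+$ using independent configurations. Each resulting term is the product of a bounded function of the links of 1 and a bounded function of the links of 2. The bounds and the number of terms do not depend on $n$, $d$ or $V$.

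Given $H$, $J$ and the configurations, the two vertices and their links are independent. After averaging over the links, each term in (3.3) is bounded by an expression

$$\Big|\frac1n\iint e_\ell(x-y)g(x)g'(y)\,dx\,dy\Big|\le\|\hat e_\ell\|_\infty\|g\|_\infty\|g'\|_\infty ,$$

where we used Parseval's identity. This tends to zero as $d\to\infty$. All bounds are uniform in $\tau$. Integrate (3.3), and let $D$ and $V$ tend to infinity. ∎

3.2. *Coincident points.* The *$M$-fold network* has $M$ vertices at each site of a Poisson process of intensity $1/M$ on the torus. Vertices at distinct sites $x,y$ receive a Poisson$(\lambda\kappa(x-y))$ number of links of each mark. There are no links within a site.

**Proposition 3.2.** *For any spin system, any norms and fixed $M$, the values of $n^{-1}E\Phi$ for the soft and $M$-fold networks differ negligibly.*

The idea is to regard the interaction between two insertions as a function of their displacement. A variance inequality bounds its $L^2$ norm. For weak insertions it is also nearly confined to a set of frequencies of vanishing volume. It must then be small even at displacement zero.

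*Proof. Step 1: interpolation.* For $0\le\tau\le1$, place single vertices at Poisson intensity $1-\tau$, and groups of $M$ at intensity $\tau/M$. Call these *main* vertices, and link them as above. At $\tau=1$ this is the $M$-fold network. At $\tau=0$ it is the soft network with a Poisson sample size, which changes $E\Phi$ by $O(\sqrt n)$.

Fix $\varepsilon\in(0,1)$. Add *optional* vertices at intensity $\varepsilon$, linked by the same rule but only to main vertices. Each has an independent parameter $t$, uniform on $[0,1]$.

A configuration now specifies which optional vertices are present, together with the spins of all present vertices. Its weight is computed with the absent vertices and their links deleted. It is then multiplied by $t$ for each present optional vertex, and by $1-t$ for each absent one. Call the resulting system $G$. Properties (P1) and (P2) still hold, and $E\Phi$ has changed by at most $C\varepsilon n$.

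Let $m_j$ be the expected change in $\Phi$ when $j$ new vertices are placed at the origin and linked only to main vertices. Differentiating the Poisson probabilities gives

$$\Big|\frac{d}{d\tau}\frac{E\Phi(G)}n-\Big(\frac{m_M}M-m_1\Big)\Big|\le C\varepsilon ,$$

the error coming from links to optional vertices. Since $\varepsilon$ is arbitrary, it suffices to show that $m_{j+1}-m_j-m_1$ is negligible for $1\le j<M$, uniformly in $\tau$.

*Step 2: the interaction.* Fix $D$. Constants $C'$ may depend also on $M,\varepsilon,D$. Place $j$ new vertices at $x$ and one at $x+u$. Let $\zeta$ and $\zeta'$ be their sets of links to main vertices, which are independent given $G$.

Let $Y(\sigma)$ and $Y'(\sigma)$ be the factors by which these additions separately change $w_G(\sigma)$, summed over the new spins. If $|\zeta|,|\zeta'|\le D$, both factors lie in $[1/c,c]$, where $c\ge1$ is a constant of type $C'$. Put $Y_t=1-t+tY$, define $Y'_{t'}$ similarly, and set

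$$T(u;t,t')=E\Big[1(|\zeta|,|\zeta'|\le D)\log\frac{\langle Y_tY'_{t'}\rangle}{\langle Y_t\rangle\langle Y'_{t'}\rangle}\Big].$$

By translation invariance this does not depend on $x$.

The two additions interfere with probability at most

$$C'(\kappa*\kappa+\kappa*\kappa*\kappa)(u).\tag{3.4}$$

This function has supremum at most $2C'/V$ and $L^2$ norm at most $2C'$. The numbers $|\zeta|$ and $|\zeta'|$ have bounded second moments. Hence (P1) and (P2) give

$$|m_{j+1}-m_j-m_1-T(0;1,1)|\le C_M/D+C'/V,\tag{3.5}$$

where $C_M$ does not depend on $D$.

*Step 3: an $L^2$ bound.* For a bounded function $\mathcal F$ of a Poisson process $\mathcal P$ with intensity measure $\mu$,

$$\int\{E[\mathcal F(\mathcal P+v)-\mathcal F(\mathcal P)]\}^2\mu(dv)\le\operatorname{Var}\mathcal F.\tag{3.6}$$

The left side is the first term of the Fock space expansion of the variance (Last and Penrose (2011)).

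Given the main network, the optional vertices form a Poisson process of points $v=(u,t',\zeta')$. Its intensity is $\varepsilon\,du\,dt'$ times the conditional law of the links. Take $x=0$ and apply (3.6) conditionally to

$$\mathcal F(G)=E_\zeta[1(|\zeta|\le D)\log\langle Y_t\rangle_G],$$

which is bounded by $\log c$.

Inserting $v$ multiplies the weights by $Y'_{t'}$. Apart from interference, it therefore changes $\log\langle Y_t\rangle$ by exactly the logarithm in the definition of $T$. Restrict the integral in (3.6) to $|\zeta'|\le D$, and average over the main network. Jensen's inequality and (3.4) yield

$$\int_0^1\!\!\int T(u;t,t')^2\,du\,dt'\le C',\qquad0\le t\le1.\tag{3.7}$$

*Step 4: low frequencies.* Let $0\le t,t'\le t_0=1/(6c)$. We have

$$\langle Y_tY'_{t'}\rangle-1=t\langle Y-1\rangle+t'\langle Y'-1\rangle+tt'\langle(Y-1)(Y'-1)\rangle .$$

Expand the three logarithms in $T$, write powers using independent configurations, and average over $x$. This gives

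$$T(u;t,t')=\sum_\alpha c_\alpha(t,t')\,E\Big\langle\frac1n\int g_\alpha(x)g'_\alpha(x+u)\,dx\Big\rangle .\tag{3.8}$$

Here $|g_\alpha|,|g'_\alpha|\le1$. The coefficients do not depend on $n,d,V,\tau$, and satisfy $\sum_\alpha\sup|c_\alpha|\le3$. Each $g'_\alpha$ has the form

$$g'(x)=E_{\zeta'}\Big[1(|\zeta'|\le D)\prod_{b\in B}\frac{Y'(\sigma^b)-1}{c}\Big],$$

where $B$ is finite and the new vertex is placed at $x$.

Let $\Pi$ be the orthogonal projection onto the torus frequencies satisfying $\xi^{\mathsf T}\Sigma\xi\le\sqrt d$. We claim that, for each $\alpha$,

$$n^{-1}E\langle\|g'-\Pi g'\|_2^2\rangle\quad\text{is negligible.}\tag{3.9}$$

In proving this, constants may depend on $\alpha$.

Give each main vertex a *type*, recording the following for every $b\in B$ and every mark $\ell$:

- its spin in $\sigma^b$;
- whether a new stub with mark $\ell$ would be active there in $\sigma^b$;
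- the factor by which this stub would change $w_G(\sigma^b)$.

The number of types is bounded, since a stub switches off boundedly many links and the spins and labels take finitely many values.

Except with probability $C'/V$, the new vertex's links go to distinct, pairwise unlinked vertices. By (P2), the product defining $g'$ then depends only on the numbers of links of each mark and label going to each type. These numbers are independent Poisson variables. Their means are fixed multiples of

$$Q_\theta(x)=\sum_{y\text{ of type }\theta}\kappa(x-X_y).$$

The expectation of a bounded function of Poisson variables is Lipschitz in their means. Thus $g'$ is approximated, with expected $L^1$ error $C'n/V$, by $\Gamma((Q_\theta)_\theta)$ for a fixed bounded Lipschitz function $\Gamma$. Extend $\Gamma$ to negative arguments by taking positive parts.

With probability tending to one there are at most $2n$ main sites. Apply Lemma 3.2 to these sites, taking $q_i$ to be the number of type $\theta$ vertices at site $i$, divided by $M$. We obtain functions $|\psi_\theta|\le2M$ such that $\tilde g=\Gamma((\kappa*\psi_\theta)_\theta)$ satisfies

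$$E\langle\|g'-\tilde g\|_2^2\rangle\le C'nV^{-1/2}+o(n).$$

Let $\omega$ be normal with mean zero and covariance $\Sigma/\sqrt d$. The quadratic form $E_\omega\|g(\cdot+\omega)-g\|_2^2$ has Fourier multiplier

$$2\{1-\exp(-\xi^{\mathsf T}\Sigma\xi/2\sqrt d)\}.$$

This is at least $1/2$ outside the frequencies of $\Pi$, and is always at most $\xi^{\mathsf T}\Sigma\xi/\sqrt d$. Using the Lipschitz property and then Lemma 3.1(b),

$$\begin{aligned}\|\tilde g-\Pi\tilde g\|_2^2&\le2E_\omega\|\tilde g(\cdot+\omega)-\tilde g\|_2^2\\&\le C'\sum_\theta E_\omega\|(\kappa*\psi_\theta)(\cdot+\omega)-\kappa*\psi_\theta\|_2^2\le C'n/\sqrt d .\end{aligned}$$

This proves (3.9).

By (3.8) and (3.9), $T(0;t,t')-(\Pi T)(0;t,t')$ is negligible, uniformly for $t,t'\le t_0$. On the other hand,

$$|(\Pi T)(0;t,t')|\le(\operatorname{rank}\Pi/n)^{1/2}\,\|T(\cdot\,;t,t')\|_2 .$$

Lemma 3.1(b) gives $\lim_n\operatorname{rank}\Pi/n\le(ed^{-1/4})^d$. Together with (3.7), this shows that

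$$\int_0^{t_0}\!\!\int_0^{t_0}|T(0;t,t')|\,dt\,dt'\quad\text{is negligible.}\tag{3.10}$$

*Step 5: continuation.* Choose a thin convex complex neighborhood $\mathcal U$ of $[0,1]$, depending only on $c$. For $t,t'\in\mathcal U$ and $Y,Y'\in[1/c,c]$, the numbers $Y_t$, $Y'_{t'}$ and $Y_tY'_{t'}$ lie in a fixed compact convex subset of the open right half-plane. The functions $T(0;\cdot,\cdot)$ are therefore holomorphic and uniformly bounded on $\mathcal U^2$.

By Montel's theorem and the identity theorem, any sequence of such functions whose integrals (3.10) tend to zero also tends to zero at $(1,1)$. So $T(0;1,1)$ is negligible, uniformly in $\tau$. Let $D\to\infty$ in (3.5). ∎

## 4. Infinite-dimensional values

From now on the system is admissible. We first remove the constants $c_J$. They contribute $E\log c_J$ times the expected number of kept links.

Consider a hard link with displacement $u$, and let $n\to\infty$. The marks of the other links at its two ends can be coupled with independent Poisson families, except with probability at most $2(I*I)(u)$. To see this, resample the intersection of the two balls for one of the ends. By Lemma 3.1(c), the expected number of kept links per vertex converges to its random link value as $d\to\infty$. We may thus assume that $c_J=1$.

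4.1. *A comparison inequality.* The next lemma adapts the interpolation method of Guerra and Toninelli (2002) and Franz and Leone (2003). A new link changes ranks, and this effect has no definite sign. It is controlled by adding a few random stubs.

**Lemma 4.1.** *Let $A,A'$ be symmetric nonnegative $N\times N$ matrices with zero diagonal, and put $B=A'-A$. For $0<\delta<1/2$,*

$$\begin{aligned}E\Phi(\mathcal N(A))-E\Phi(\mathcal N(A'))\le{}&C\delta\Big(N+\sum_{i,j}|B_{ij}|\Big)+C\sum_i\Big|\sum_jB_{ij}\Big|\\&+\frac C{\delta^2}\Big\{\Big(N\sum_{i,j}B_{ij}^2\Big)^{1/2}+\max_{q\in[-1,1]^N}\sum_{i,j}B_{ij}q_iq_j\Big\}.\end{aligned}$$

*Proof.* Attach a stub of each mark to each vertex independently with probability $\delta$. Let $\Psi(G)$ be the mean of $\Phi$ over these stubs. By (P1), $|\Psi-\Phi|\le C\delta N$.

Fix $G$ and a mark $\ell$, and let $z_i$ indicate the stub with mark $\ell$ at $i$. Let $\Delta_{ij}$ be the mean change in $\Psi$ when a link $ij$ with mark $\ell$ and a random label is added. Conditioning on $z_i=z_j=0$ alters this mean by $O(\delta)$. On that event, adding the link amounts to adding the two stubs and then joining them.

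Write $\Phi_{ab}=E(\Phi\mid z_i=a,z_j=b)$. Adding the stubs contributes

$$\Phi_{11}-\Phi_{00}=b_i+b_j+\gamma_{ij}+O(\delta),$$

where $b_i=E(\Phi\mid z_i=1)-E(\Phi\mid z_i=0)$ is bounded and

$$\gamma_{ij}=\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00}.$$

The number $\gamma_{ij}$ is the coefficient of $(z_i-\delta)(z_j-\delta)$ in the orthogonal expansion of $\Phi$ in the stub indicators. Bessel's inequality and the Efron–Stein inequality give

$$\delta^2(1-\delta)^2\sum_{i<j}\gamma_{ij}^2\le\operatorname{Var}\Phi\le CN.\tag{4.1}$$

Let $a_i$ indicate that the stub at $i$ is present and active. Joining two stubs changes no ranks, so it contributes

$$\delta^{-2}E\log\langle1-a_ia_jK_J(\sigma_i,\sigma_j)\rangle=-\delta^{-2}\sum_{r\ge1}\frac1rE\langle a_ia_jK^{(r)}(\boldsymbol\sigma_i,\boldsymbol\sigma_j)\rangle ,$$

where $\boldsymbol\sigma_i=(\sigma_i^1,\dots,\sigma_i^r)$.

By admissibility, $K^{(r)}$ is the covariance of a centered normal vector $g_r$ indexed by $S^r$. With $\vartheta=\max|K_J|<1$, we have $E\|g_r\|_\infty^2\le Cr\vartheta^r$. Taking $q_i=a_ig_r(\boldsymbol\sigma_i)/\|g_r\|_\infty$, and omitting terms with $g_r=0$, we obtain

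$$\Delta_{ij}=b_i+b_j+\gamma_{ij}-\int q_iq_j\,\nu(dq)+O(\delta).\tag{4.2}$$

Here $\nu$ is a positive measure on $[-1,1]^N$ with mass at most $C\delta^{-2}$, and does not depend on $i,j$.

The derivative of $E\Psi(\mathcal N(A'-\tau B))$ is

$$-\frac\lambda2\sum_\ell\sum_{i\ne j}B_{ij}E\Delta_{ij}.$$

Substitute (4.2), bound the $\gamma$ terms by (4.1) and Cauchy–Schwarz, and integrate over $0\le\tau\le1$. ∎

4.2. *Proof of Theorem 2.1.* We treat the four assertions in turn.

*Existence.* Divide $n$ vertices into blocks of size $M$. The fewer than $M$ vertices left over may be discarded, by (P1). Let $A_{ij}=1/M$ for distinct vertices in the same block, with $A_{ij}=0$ otherwise, and let $A'_{ij}=1/n$ for $i\ne j$. Cauchy–Schwarz gives $\sum B_{ij}q_iq_j\le n/M$. By Lemma 4.1,

$$\liminf_n\phi_n\ge\phi_M-C(\delta+\delta^{-2}M^{-1/2}).$$

Take the upper limit in $M$, and then let $\delta\to0$. Thus $\phi=\lim\phi_n$ exists.

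*Part (i).* Condition on the sites of the $M$-fold network, which has $N$ vertices with $EN=n$. Let $A'$ be its matrix. Let $A$ have entries $1/M$ between distinct vertices at the same site, and zero otherwise. Then $\mathcal N(A)$ is a disjoint union of random link networks on $M$ vertices, and its unconditional mean free energy is $n\phi_M$.

For a site $i$, put $\rho_i=\sum_j\kappa_{ij}$, the sum being over sites. Let $y_i$ be the sum of $q$ over the vertices at $i$. Since $2y_iy_j\le y_i^2+y_j^2$,

$$q^{\mathsf T}Bq\le\sum_iy_i^2\Big(\rho_i-\frac1M\Big)+\frac NM\le M^2\sum_i\Big|\rho_i-\frac1M\Big|+\frac NM .$$

At a typical Poisson site, $\rho_i$ has mean $1/M$ and variance $1/(MV)$. Hence $n^{-1}E\sum_i|\rho_i-1/M|$ is negligible.

The row sums of $B$ at site $i$ are $M\rho_i-1+1/M$. Also $\sum B_{ij}^2\le N/M+V^{-1}\sum A'_{ij}$ and $E\sum A'_{ij}=n$. Apply Lemma 4.1, average over the sites, and use Propositions 3.1 and 3.2. For the hard network this gives

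$$\liminf_d\liminf_n n^{-1}E\Phi\ge\phi_M-C(\delta+\delta^{-2}M^{-1/2}).$$

Let $M\to\infty$ and then $\delta\to0$.

*Part (ii).* Take $A_{ij}=\kappa_{ij}$ and $A'_{ij}=1/n$ for $i\ne j$. Given $q$, choose $\psi$ as in Lemma 3.2. Then $|\sum q_i-\int\psi|\le W$. Since $\hat\kappa(0)=1$ and $\hat\kappa\ge-\eta_d$, Parseval's identity gives

$$\int\psi\,(\kappa*\psi)\ge\frac1n\Big(\int\psi\Big)^2-4\eta_dn .$$

Consequently $\max_q q^{\mathsf T}Bq\le C(W+\eta_dn)$.

Each row sum of $B$ has mean zero and variance at most $1/V$, and $E\sum B_{ij}^2\le n/V$. Lemma 4.1 and Proposition 3.1 give, for the hard network,

$$\limsup_d\limsup_n n^{-1}E\Phi\le\phi+C\delta+C\delta^{-2}\limsup_d\eta_d .$$

If $\eta_d\to0$, let $\delta\to0$ and combine this with (i).

*Part (iii).* Consider first the distance graph. Choose a torus frequency $\xi$ and a uniform phase $\Theta$. Given these and the sample, assign independent signs with means $\cos(\xi\cdot X_i+\Theta)$. The expected product of the signs across an edge is $\frac12\chi(\Lambda^{1/d}\xi)$. Torus frequencies become dense as $n\to\infty$, so the maximum cut satisfies

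$$F_d\ge\Lambda/4+\Lambda\eta_d/8 .$$

In the random link model, each of the $2^n$ cuts is binomial with mean at most $\Lambda n/4$. Chernoff's bound gives $F_\infty\le\Lambda/4+O(\sqrt\Lambda)$, with an absolute constant. This proves the assertion for large $\Lambda$.

For the mutual graph take $\Lambda=k$, and let $D_i$ be the degree of $i$ in the distance graph. The two graphs differ in at most $\sum_i|D_i-k|$ edges. In either model the mean of this sum is at most $n\sqrt k+o(n)$. The same conclusion therefore holds for large $k$. The assertion for large $\beta$ follows from the remark after Table 1. ∎

## 5. Related work and additional results

Infinite-dimensional limits of local neighbor statistics go back to Newman, Rinott and Tversky (1983) and Schilling (1986). When $S$ has one element, Theorem 2.1 reduces to the convergence of the mean number of mutual pairs, which Schilling proved for Euclidean distance. Lemma 3.1(c) plays the role of his Lemma 4.1. The last step of part (iii) uses the phenomenon behind his Theorem 4.2, that for large $k$ nearly all neighbors are mutual.

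Percolation and spanning trees in high dimensions were studied by Penrose (1996), and nearest neighbor percolation by Häggström and Meester (1996), through branching approximations. Talagrand (1992) found the leading behavior of the bipartite matching constant. The random link approximation for tours and matchings was investigated by Cerf et al. (1997) and Houdayer et al. (1998); those problems are not treated here. Mitsche and Penrose (2021) proved laws of large numbers in fixed dimension for the independence number and other parameters of distance graphs.

For the random link distance graph, the existence of the limits in Table 1 is known through interpolation; see Bayati, Gamarnik and Tetali (2013) and Gamarnik (2014). Unmatched ends are used in interpolations with prescribed degrees by the former authors and by Salez (2016). The optional vertices of Section 3 are a perturbation in the spirit of stochastic stability (Aizenman and Contucci (1998)).

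The closest earlier result is that of Franz and Toninelli (2004). They obtained the mean field free energy for diluted spin glasses in fixed dimension as the interaction range tends to infinity. The two comparisons of Section 4.2, with independent blocks and with a single mean field system, follow their scheme. Their blocks are cells that contain many sites and are small relative to the range. No such cells exist here: a set of volume at least 1 has diameter at least 2, while the range $\Lambda^{1/d}$ tends to 1. Proposition 3.2 supplies the blocks instead.

The criterion of Theorem 2.1 is easily checked for the usual norms.

**Theorem 5.1.** *For the $\ell_p$ norms with fixed $1\le p\le\infty$, $\eta_d\to0$ if and only if $p\le2$.*

*Proof.* The value of $\eta_d$ does not depend on the scaling of the ball. For $p=\infty$, the restriction of $\chi$ to an axis is a rescaling of $(\sin t)/t$, which takes negative values.

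For finite $p$, let $Y$ have independent coordinates with density proportional to $e^{-|y|^p}$ and characteristic function $\varphi_p$. Then $Y$ has the law of $\rho Z$, where $Z$ is uniform on the standard $\ell_p$ ball and $\rho^p$ is an independent gamma variable with shape $1+d/p$. Put $\rho_0=(d/p)^{1/p}$. By Lemma 3.1(a),

$$\sup_\xi\Big|\prod_i\varphi_p(\xi_i)-Ee^{i\rho_0\xi\cdot Z}\Big|\le2E|\log(\rho/\rho_0)|\to0 .$$

For $p\le2$, $\varphi_p$ is a positive multiple of a symmetric stable density, so $\eta_d\to0$.

For $p>2$, the nonconstant function $e^{-|y|^p}$ has second derivative zero at the origin, and so is not a characteristic function. Hence $\varphi_p$ takes a negative value. Taking $\xi$ along an axis shows that $\liminf\eta_d>0$. ∎

Results for sparse random graphs now give infinite-dimensional geometric values. On the Erdős–Rényi graph with mean degree $\Lambda$, the two formulas below are due to Frieze (1990) and to Dembo, Montanari and Sen (2017), respectively. Theorems 2.1 and 5.1 transfer them.

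**Corollary 5.1.** *Use an $\ell_p$ norm with $1\le p\le2$. Let $\alpha_d(\Lambda)$ and $\mathrm{cut}_d(\Lambda)$ be the limiting expected independence number and maximum cut per point of the distance graph. Their limits in $d$ exist for every $\Lambda$, and as $\Lambda\to\infty$,*

$$\lim_{d\to\infty}\alpha_d(\Lambda)=(2+o(1))\frac{\log\Lambda}{\Lambda},$$

$$\lim_{d\to\infty}\mathrm{cut}_d(\Lambda)=\frac\Lambda4+P_*\sqrt{\frac\Lambda4}+o(\sqrt\Lambda),$$

*where $P_*\approx0.763$ is the Parisi constant of the Sherrington–Kirkpatrick model.*

The proof gives no explicit rate of convergence in $d$. It also does not cover the graph in which one-sided neighbors are joined, because the product $a_ia_j$ in Lemma 4.1 arises from requiring neighbors to be mutual.
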